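\documentclass[UKenglish]{llncs}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}

\newcommand{\Poly}{\mbox{\sf P}}
\newcommand{\NP}{\mbox{\sf NP}}
\newcommand{\Sig}{\ensuremath{\Sigma_2^p}}
\newcommand{\CPM}{\mbox{\sf CPM}}

\title{Classified Popular Matchings beyond NP:\\ Trichotomy Results for Strict Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We study popular matchings of applicants to posts, where each applicant ranks some posts and receives at most one, and each post has upper quotas on itself and on classes of applicants. Nasre, Nimbhorkar and Pulath showed that the existence of a popular matching can be decided in polynomial time for laminar classes, and that the problem is \NP-hard in general. We determine its exact complexity. It is \Sig-complete, even with strict preferences and only two posts, each of which uses two partitions with unit class quotas. With one post, or one partition per post, it is in \Poly.

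We also locate the jump to the second level. Suppose that every post has at most $k$ classes and quota at most $Q$. Under strict preferences the problem is in \Poly, \NP-complete or \Sig-complete according as $\min(k,Q)$ is one, two or at least three. For unit class quotas we prove a similar trichotomy over all families of conflict graphs on applicant types. When ties are allowed, the middle case of both trichotomies becomes \Sig-complete. Membership in \NP\ comes from a flow-based test of popularity, which works on instances where even finding a maximum feasible matching is \NP-hard.
\end{abstract}

\section{Introduction}\label{sec:intro}

An instance consists of a set $A$ of applicants, a set $P$ of posts, and a bipartite graph $G=(A\cup P,E)$. Each applicant ranks its neighbors. The preferences are {\em strict} if no list has a tie. Each post $p$ has a quota $q(p)$ and a {\em classification} $\mathcal C_p$, which is an explicitly listed family of subsets of its neighborhood $N(p)$. Each {\em class} $C\in\mathcal C_p$ has a quota $q(C)$. All quotas are positive integers, and the constraint $q(p)$ is not counted as a class.

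\begin{definition}
A set $M\subseteq E$ is a {\em (feasible) matching} if every applicant $a$ has at most one partner $M(a)$, and the set $M(p)$ of partners of every post $p$ satisfies $|M(p)|\le q(p)$ and $|M(p)\cap C|\le q(C)$ for all $C\in\mathcal C_p$.
\end{definition}

An applicant compares two matchings by the posts they give it, and regards being unmatched as worst. Let $\Delta(M',M)$ be the number of applicants who prefer $M'$ to $M$ (the {\em winners}) minus the number who prefer $M$ to $M'$ (the {\em losers}).

\begin{definition}
A matching $M$ is {\em popular} if $\Delta(M',M)\le 0$ for every matching $M'$. The {\em classified popular matching} problem \CPM\ asks whether a given instance has a popular matching.
\end{definition}

A family of sets is {\em laminar} if any two of its members are disjoint or nested. It is a {\em partition} if its members are pairwise disjoint. Figure~\ref{fig:ex} shows a non-laminar instance. There, $M=\{(a_2,p_1),(a_3,p_1),(a_4,p_2),(a_5,p_3)\}$ loses by three votes to two against $M'=\{(a_1,p_1),(a_2,p_2),(a_3,p_3)\}$. Admitting $a_1$ to $p_1$ forces two applicants out, which is never necessary under laminar classes.

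\begin{figure}[ht]
\centering
\begin{tabular}{l@{\qquad\qquad}l}
{\bf Preferences} & {\bf Quotas and classes}\\[2pt]
$a_1: p_1$\qquad $a_4: p_2$\qquad $a_5: p_3$ & $q(p_1)=2$,\quad $q(p_2)=q(p_3)=1$\\
$a_2: p_2,p_1$\qquad $a_3: p_3,p_1$ & $\mathcal C_{p_1}=\{\{a_1,a_2\},\{a_1,a_3\}\}$, both of quota $1$
\end{tabular}
\caption{An instance with two crossing classes. Lists are written from best to worst.}
\label{fig:ex}
\end{figure}

Nasre, Nimbhorkar and Pulath~\cite{NNP} introduced \CPM. They proved that it is solvable in polynomial time, even with ties, when every classification is laminar. They also proved that it is \NP-hard in general, even for strict lists of length two and classes that pairwise share at most one applicant, and they obtained the same dichotomy for rank-maximal matchings. However, the definition of popularity places \CPM\ only in $\Sig=\NP^{\sf NP}$. This leaves open how far the lower bound can be raised, and which non-laminar cases belong to \NP.

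\subsection{Our Contribution}

Our first result raises the lower bound as far as it can go.

\begin{theorem}\label{thm:two}
\CPM\ is \Sig-complete, even when preferences are strict, there are two posts, each classification is the union of two partitions, and every class has quota one and at most four members.
\end{theorem}

Two posts are necessary, since with one post every maximum matching is popular. Two partitions are necessary, unless the polynomial hierarchy collapses to \Poly, since one partition is laminar. A class of quota one can be replaced by its two-element subsets, so \Sig-hardness also holds under the restrictions of~\cite{NNP} quoted above.

Theorem~\ref{thm:two} also separates the two problems of~\cite{NNP}. A classified rank-maximal matching can be computed in polynomial time with an \NP\ oracle. Hence \CPM\ has no polynomial-time algorithm even with an oracle for classified rank-maximal matchings, or for integer programming, unless the hierarchy collapses to $\Poly^{\sf NP}$.

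Next we determine where the second level begins.

\begin{theorem}\label{thm:kQ}
Fix $k,Q\in\{1,2,\dots\}\cup\{\infty\}$, and restrict \CPM\ to instances in which every post has at most $k$ classes and quota at most $Q$. Its complexity is as follows.
\begin{center}
\begin{tabular}{l@{\qquad}c@{\qquad}c@{\qquad}c}
 & $\min(k,Q)=1$ & $\min(k,Q)=2$ & $\min(k,Q)\ge3$\\ \hline
strict preferences & in \Poly & \NP-complete & \Sig-complete\\
ties allowed & in \Poly & \Sig-complete & \Sig-complete
\end{tabular}
\end{center}
All these hardness results hold for lists with at most two posts.
\end{theorem}

For classes of quota one we can be more precise. Let $T$ be a graph, whose vertices we think of as types of applicants and whose edges are conflicts. Call $p$ a {\em $T$-post} if all its classes have quota one and there is a map $N(p)\to V(T)$ such that two distinct applicants share a class exactly when their images are equal or adjacent. The quota $q(p)$ is arbitrary.

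\begin{theorem}\label{thm:graphs}
Let $\Gamma$ be any family of graphs, and let $\alpha$ be the supremum of the independence numbers of their connected components. Restrict \CPM\ to instances in which every post has no classes or is a $T$-post for some $T\in\Gamma$.
\begin{itemize}
\item With strict preferences, the problem is in \Poly\ if $\alpha\le1$, \NP-complete if $\alpha=2$, and \Sig-complete if $\alpha\ge3$.
\item With ties allowed, it is in \Poly\ if $\alpha\le1$, and \Sig-complete otherwise.
\end{itemize}
\end{theorem}

Both claims of membership in \NP\ follow from one algorithm, which handles the following generalization of laminarity.

\begin{definition}\label{def:block}
A post $p$ is {\em block-laminar} if $N(p)$ is split into disjoint {\em blocks} so that:
\begin{itemize}
\item every class is a union of blocks (an {\em outer} class) or a proper subset of a block (an {\em inner} class);
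\item the outer classes form a laminar family;
\item every block has at most two inner classes, or is {\em small}, meaning that no matching assigns three of its members to $p$.
\end{itemize}
\end{definition}

\begin{theorem}\label{thm:test}
If preferences are strict and every post is block-laminar, with the blocks given, then the popularity of a given matching can be tested in polynomial time.
\end{theorem}

Popularity is usually tested by computing a maximum-weight matching. That approach is not available here, because even maximum cardinality is \NP-hard on these instances (Lemma~\ref{lem:np}).

\medskip\noindent{\bf Related work: }
Abraham et al.~\cite{AIKM} solved the one-to-one popular matching problem, and Manlove and Sng~\cite{MS} added quotas on posts. The problem stays polynomial under matroid constraints, by work of Kamiyama~\cite{Kam} that was extended by Kavitha et al.~\cite{KMSY} and Cs\'aji et al.~\cite{CKTY}. Sankar et al.~\cite{SLNN} measured non-laminarity by the number of classes and the number of laminar families, and studied the approximability of maximum matchings in these terms. To our knowledge, the \NP-hardness result of~\cite{NNP} was the best lower bound known for \CPM.

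The closest second-level results are for other models. When both sides have preferences, Huang~\cite{Huang} introduced classified stable matchings, and Chen, Ganian and Hamm~\cite{CGH} proved \Sig-completeness for stable matchings with overlapping diversity constraints. Bullinger and Gilboa~\cite{BG} gave the first \Sig-completeness results for popularity, in additively separable and fractional hedonic games. In those games an agent has preferences over whole coalitions, whereas an applicant in Theorem~\ref{thm:two} only ranks two posts.

\medskip\noindent{\bf Our technique: }
For Theorem~\ref{thm:test} we show that an unpopular matching is defeated by a change of constant size together with at most two chains of displacements. We enumerate the former and find the latter by a max-flow computation. For the lower bounds we make distant steps of a chain exclude each other. A more popular matching then corresponds to a path that avoids forbidden pairs of arcs, a problem studied by Gabow, Maheshwari and Osterweil~\cite{GMO}. The candidate popular matching decides which arcs are present, and this supplies the second quantifier.

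\medskip\noindent{\em Organization of the paper:}
Section~\ref{sec:test} proves Theorem~\ref{thm:test}. Section~\ref{sec:hard} proves Theorems~\ref{thm:two} and~\ref{thm:kQ}, and Section~\ref{sec:graphs} proves Theorem~\ref{thm:graphs}.

\section{Block-laminar \CPM}\label{sec:test}

The following observation is used throughout the paper. If we delete from $M'$ every edge $(a,p)$ such that $a$ prefers $M(a)$ to $p$, then $\Delta(M',M)$ does not change. We may therefore assume that $M'$ has no such edge, and we then call it {\em trimmed}.

In this section we fix an instance as in Theorem~\ref{thm:test} and a matching $M$. We treat $N(p)$ as an outer class of quota $q(p)$. A block that is not small is called a {\em two-class block}. Its inner classes are denoted by $C$ and $C'$, where a missing class is taken to be empty.

\subsection{Decomposition of exchanges}

An edge $(a,p)$ is {\em improving} if $a$ is unmatched in $M$ or prefers $p$ to $M(a)$. An {\em exchange} is a pair $(X,Y)$ such that $X$ is a set of improving edges with distinct applicants, $Y\subseteq M$, and $(M\setminus Y)\cup X$ respects the quotas of all posts and classes. We allow an applicant to have two edges in this last set. The exchange {\em admits} the applicants of $X$ and {\em removes} those of $Y$. An applicant that is both admitted and removed is a {\em link}. The {\em gain} of the exchange is $|X|-|Y|$ plus the number of links.

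\begin{lemma}\label{lem:gain}
$M$ is unpopular if and only if some exchange has positive gain.
\end{lemma}
\begin{proof}
Let $M'$ be trimmed. Since preferences are strict, $(M'\setminus M,M\setminus M')$ is an exchange. The winners are the admitted applicants, and the losers are the removed applicants that are not links. So its gain is $\Delta(M',M)$.

Conversely, given an exchange, add to $Y$ the missing $M$-edges of all admitted applicants. Each addition creates one link, so the gain is unchanged. Now $(M\setminus Y)\cup X$ is a trimmed matching, and the previous computation applies. \qed
\end{proof}

A {\em push} in a block $B$ of a post $p$ admits one applicant $x\in B$ to $p$ and removes two applicants $y,z\in B$ from $p$. If $B$ is a two-class block, we also require $x\in C\cap C'$, $y\in C\setminus C'$ and $z\in C'\setminus C$. The next lemma is a sign-compatible decomposition of the kind familiar from network flows.

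\begin{lemma}\label{lem:pieces}
Every exchange $(X,Y)$ can be split into pieces $(X_i,Y_i)$ such that the union of any set of pieces is an exchange, and every piece is a push, is a single removal, or satisfies $|Y_i|\le|X_i|\le3$.
\end{lemma}
\begin{proof}
The {\em net} of a set of edges is its number of $X$-edges minus its number of $Y$-edges. We first split the edges of $X\cup Y$ in each block into {\em parts} with the following properties. Every part has at most two $X$-edges and has net $-1$, $0$ or $1$. Every part of net $-1$ is a push or a single removal. Applying any set of parts to $M$ respects the inner classes.

A small block has at most two $X$-edges and at most two $Y$-edges. If it has both kinds, they form one part. Otherwise each edge is a part on its own. The properties clearly hold.

In a two-class block, give each edge the type $11$, $10$, $01$ or $00$ according to the membership of its applicant in $C$ and $C'$. While there are an $X$-edge and a $Y$-edge of the same type, make them a part. After this, the remaining edges of each type all lie on one side, $X$ or $Y$. While an edge of type $11$ remains, form a part from it, one edge of type $10$ from the opposite side if one remains, and one edge of type $01$ from the opposite side if one remains. All other edges are parts on their own.

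The first two properties are immediate. For the third, note that all parts that change the number of applicants matched in $C$ change it in the same direction. This is clear unless types $10$ and $11$ were left on opposite sides, and in that case they cancel until one of them runs out. The same holds for $C'$. So any set of parts gives counts between those of $M$ and of $(M\setminus Y)\cup X$.

Next, process the outer classes of each post in order of increasing size. At each class, pair up unpaired parts of net $1$ and net $-1$ inside it for as long as both kinds remain. The pieces are the pairs and the parts that stay unpaired. A pair has net $0$ and at most three $X$-edges, so every piece has one of the stated forms.

Consider the moment when an outer class has just been processed. By laminarity, every pair formed so far lies inside it or outside it. The unpaired parts of non-zero net inside it all have the same sign. Hence all pieces that change the count of this class change it in the same direction, and any set of pieces respects its quota. \qed
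\end{proof}

A {\em core} is an exchange $(X_0,Y_0)$ with $|X_0|\le7$ and $|Y_0|\le8$. A {\em chain} for the core consists of distinct applicants $a_0,\dots,a_\ell$ and pushes $\pi_1,\dots,\pi_\ell$, where $\ell\ge0$. The core removes $a_0$ and admits $a_\ell$, and $\pi_i$ admits $a_{i-1}$ and removes $a_i$. We call $a_0,\dots,a_\ell$ the links of the chain.

\begin{lemma}\label{lem:core}
Let an exchange of positive gain be split as in Lemma~\ref{lem:pieces}. Then some of the pieces form a core $(X_0,Y_0)$ that has more than $|Y_0|-|X_0|$ chains. The chains use only pushes that are pieces outside the core, and no two of them share a link or a push.
\end{lemma}
\begin{proof}
A piece with $|X_i|>|Y_i|$ is a core that needs no chain. So assume that every piece is a push, a single removal, or {\em balanced}, meaning $|X_i|=|Y_i|\le3$.

Form a digraph on the pieces with one arc for each link, directed from the piece that removes it to the piece that admits it. The gain equals $\sum_i\bigl(|X_i|-|Y_i|+\mathrm{indeg}(i)\bigr)$. A push has in-degree at most one, and a single removal has in-degree zero. Call a push or single removal of in-degree zero a {\em root}. The gain is then the number of arcs entering balanced pieces minus the number of roots.

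From each arc entering a balanced piece, walk backwards through pushes until a balanced piece or a root is reached, or a push is repeated. We distinguish three cases.
\begin{itemize}
\item {\em Some walk reaches a balanced piece.} Let the core consist of the one or two balanced pieces at its ends. Then $|Y_0|=|X_0|$, and the walk gives one chain.
\item {\em Some walk repeats a push $\pi$.} Let the core consist of $\pi$ and the balanced piece where the walk began. Then $|Y_0|-|X_0|=1$. The path from $\pi$ to the balanced piece and the cycle through $\pi$ give two chains.
\item {\em Every walk ends at a root.} Since the gain is positive, two walks end at the same root. Let $\pi$ be the first non-balanced piece on the first walk that also lies on the second. The walks reach $\pi$ along different arcs, so $\pi$ removes two applicants and is a push. Let the core consist of $\pi$ and the one or two balanced pieces where the walks began. Then $|Y_0|-|X_0|=1$, and the two walks up to $\pi$ give two chains.
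\end{itemize}
In each case $|X_0|\le 3+3+1$ and $|Y_0|\le 3+3+2$. \qed
\end{proof}

\subsection{Construction of flow network}

For a core $(X_0,Y_0)$ we build a network $H(X_0,Y_0)$ with capacities on its nodes. It has a source, a sink, a node of capacity one for each applicant, and a node for each block of each post. The source has an arc to every applicant removed by the core. Every applicant admitted by the core has an arc to the sink.

For a block $B$ of a post $p$, let $R$ be the set of applicants in $M(p)\cap B$ that the core does not remove. Let $W$ be the set of applicants $x\in B$ such that $(x,p)$ is improving and the core does not admit $x$ to any post.
\begin{itemize}
\item If $B$ is small, its node has arcs from $W$ and arcs to $R$. Its capacity is one if $|R|=2$, and zero otherwise.
\item If $B$ is a two-class block, put $R_1=R\cap(C\setminus C')$ and $R_2=R\cap(C'\setminus C)$. Its node has arcs from $W\cap C\cap C'$ and arcs to $R_1\cup R_2$. Its capacity is $\min(|R_1|,|R_2|)$.
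\end{itemize}

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\FOR{every core $(X_0,Y_0)$}
\STATE Compute a max-flow in $H(X_0,Y_0)$.
\STATE If its value exceeds $|Y_0|-|X_0|$, return ``not popular''.
\ENDFOR
\STATE Return ``popular''.
\end{algorithmic}
\caption{Block-laminar popularity test}
\label{algo:test}
\end{algorithm}

\begin{lemma}
Algorithm~\ref{algo:test} is correct.
\end{lemma}
\begin{proof}
Suppose that $M$ is unpopular, and take the core and chains given by Lemmas~\ref{lem:gain} and~\ref{lem:core}. Send one unit of flow along each chain, replacing each push by the node of its block. The links are distinct. The pushes in a block remove disjoint pairs from $R$, so their number is at most the capacity of the block. Hence this is a feasible flow of value greater than $|Y_0|-|X_0|$.

Conversely, take an integral flow of value $f>|Y_0|-|X_0|$. We may assume that it is a sum of $f$ paths. Extend the core as follows at every block $B$, of a post $p$, that carries $j\ge1$ units. Admit to $p$ the $j$ applicants that send flow to $B$. Remove $2j$ members of $R$, including the $j$ that receive flow from $B$. For a two-class block we take $j$ of them from $R_1$ and $j$ from $R_2$, which the capacity permits.

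In a two-class block this leaves the counts of $C$ and $C'$ unchanged. In a small block we have $j=1$ and $|R|=2$. So the core admitted no member of $B$ to $p$, and exactly one member of $B$ is now at $p$. The counts of outer classes do not increase, and no applicant is admitted twice. Thus we have an exchange.

Every applicant on a flow path is a link. A path through $\ell$ block nodes has $\ell+1$ applicants and increases $|Y|-|X|$ by $\ell$. The gain is therefore at least $|X_0|-|Y_0|+f>0$, and $M$ is unpopular by Lemma~\ref{lem:gain}. \qed
\end{proof}

\noindent{\bf Running time: }
There are $O(|E|^{15})$ cores, and each needs one max-flow computation in a network of linear size. We have not tried to reduce the exponent. This proves Theorem~\ref{thm:test}.

\section{Hardness for non-laminar classifications}\label{sec:hard}

Most posts in our reductions have the following form. For disjoint sets $S,Y,Z$ of applicants, the {\em fork} $F(S;Y,Z)$ is a post of quota two with neighborhood $S\cup Y\cup Z$. It has two classes, $S\cup Y$ and $S\cup Z$, both of quota one. It can hold either one member of $S$, or at most one member of each of $Y$ and $Z$. We write singleton sets without braces.

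\subsection{Two classes and quota two}

The next reduction follows the pattern of the one in~\cite{NNP}, but uses only two classes per post.

\begin{lemma}\label{lem:np}
\CPM\ is \NP-hard for strict lists of length two, when every post is a fork or has no classes and quota at most two. So is the problem of finding a maximum matching.
\end{lemma}
\begin{proof}
Satisfiability is \NP-complete when every clause has two or three distinct variables and every variable occurs at most three times~\cite{Tovey}. After repeatedly deleting clauses with pure literals, and then renaming, we may assume that each variable has one negative occurrence and one or two positive occurrences.

Create an applicant for each occurrence. A clause with $c$ literals gets a post of quota $c-1$ without classes. A variable gets the fork $F(x;Y,Z)$, where $x$ is its negative occurrence and each of $Y,Z$ contains at most one of its positive occurrences. Each applicant ranks its clause post first and its variable post second. A matching covering all applicants sends at least one occurrence from each clause to a variable post, and these literals are consistent. So such a matching yields a satisfying assignment.

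Given a satisfying assignment, send one true occurrence from each clause to its variable post and the others to the clause post. All applicants are matched and all clause posts are full. Against this matching, every winner must enter a clause post, and at least as many applicants leave that post and lose. So the matching is popular.

It remains to show that a popular matching covers all applicants. Its clause posts are full, since otherwise someone could be promoted at no loss. So each clause has exactly one occurrence outside its clause post. Suppose that an applicant $a$ is unmatched. Move each of the $j\le2$ occupants of its variable post to its clause post, unmatching one applicant there, and give $a$ the variable post. There are $j+1$ winners and $j$ losers, a contradiction. \qed
\end{proof}

\subsection{A path problem}

The following problem is \Sig-complete~\cite{Stock}: given a 3-CNF formula $\phi(x,y)$, is there an assignment to the variables $x$ under which $\phi$ is unsatisfiable? We encode it by a quantified version of the forbidden-pairs problem of~\cite{GMO}.

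Build an acyclic digraph $D$ from a vertex $s$ to a vertex $t$ by joining in series one stage for each variable and one stage for each clause. Parallel arcs are allowed.
\begin{itemize}
\item A variable stage consists of two internally disjoint paths, one for each truth value. Each has an initial arc, followed by one arc for every occurrence of the literal that this value makes false.
\item A clause stage consists of parallel arcs, one for each occurrence in the clause.
\end{itemize}
The two arcs belonging to the same occurrence are {\em rivals}. The first vertex of the stage of an $x$-variable is a {\em switch}. All in-degrees and out-degrees are at most three, rivals have different tails, and arcs leaving a switch have no rivals.

A {\em setting} closes one of the two arcs leaving each switch. An $s$-$t$ path is {\em valid} for the setting if it uses no closed arc and no pair of rivals.

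\begin{lemma}\label{lem:path}
It is \Sig-hard to decide whether $D$ has a setting with no valid path.
\end{lemma}
\begin{proof}
Settings correspond to assignments to $x$. A path through the variable stages that avoids the closed arcs corresponds to an extension of that assignment to $y$. It uses the rivals of exactly those clause arcs whose literals are false. So it extends to a valid path if and only if the assignment satisfies $\phi$. \qed
\end{proof}

\subsection{The reduction}\label{sec:red}

Let $I$ and $O$ be disjoint sets of applicants, called {\em visitors}. A {\em junction} for $(I,O)$ consists of new posts and new applicants, called {\em locals}. Each visitor is adjacent to one of these posts. Each local is adjacent only to posts of the junction and is indifferent among them. We require two properties.
\begin{description}
\item[(J1)] A matching admits at most one visitor from $I$, and at most one from $O$, to the junction.
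\item[(J2)] Fix any $j$ visitors, at most one from each set. Over all matchings that admit exactly these visitors, the minimum number of unmatched locals is $0$, $2$, $3$ for $j=0,1,2$ respectively.
\end{description}

\begin{lemma}\label{lem:junction}
Each of the following is a junction.
\begin{description}
\item[(a)] One post of quota three, with locals $y_1,y_2,y_3$ and the classes $I\cup\{y_1\}$, $O\cup\{y_2\}$, $I\cup\{y_2\}$, $O\cup\{y_3\}$, all of quota one.
\item[(b)] One post of quota three, with locals $y_1,y_2,y_3$, the classes $I\cup\{y_1\}$ and $O\cup\{y_1\}$ of quota one, and the class $I\cup O\cup\{y_2,y_3\}$ of quota two.
\item[(c)] The three forks $F(I;y_1,z_1)$, $F(O;y_2,z_2)$ and $F(y_3;z_1,z_2)$, with locals $y_1,y_2,y_3,z_1,z_2$. Here each $z_i$ ties its two posts.
\end{description}
\end{lemma}
\begin{proof}
Property (J1) and the case $j=0$ are clear. In (a), a visitor from $I$ excludes exactly $y_1,y_2$, and a visitor from $O$ excludes exactly $y_2,y_3$. In (b), one visitor excludes $y_1$ and leaves room for one of $y_2,y_3$, while two visitors exclude all locals.

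In (c), a visitor from $I$ excludes $y_1$. It also leaves $z_1$ only the third fork, where $z_1$ conflicts with $y_3$. So at least two locals are unmatched, and unmatching $y_1,z_1$ suffices. The case of $O$ is symmetric. Two visitors exclude $y_1,y_2$ and leave only the third fork for $z_1,z_2,y_3$. It holds at most two of them, and it can hold $z_1,z_2$. \qed
\end{proof}

Fix one of the three junctions. We build an instance $G_D$ from $D$.

\medskip\noindent{\bf Applicants: }
Each arc $e$ has two applicants $a_e,b_e$ and a {\em key} applicant $k_e$. Rival arcs share the same key. There are four more applicants $s_1,s_2,t_1,t_2$, as well as the locals of the junctions below.

\medskip\noindent{\bf Posts, quotas and classifications: }
Each arc $e$ has the fork $p_e=F(k_e;a_e,b_e)$. Each vertex $v$ has a junction $J_v$ for
\[
I_v=\{b_e\mid e\text{ enters }v\},\qquad O_v=\{a_e\mid e\text{ leaves }v\},
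\]
except that $I_s=\{s_1,s_2\}$ and $O_t=\{t_1,t_2\}$. Finally there are posts $r_s,r_t$, and a post $g_w$ for each switch $w$. These have quota one and no classes.

\medskip\noindent{\bf Preferences of applicants: }
In a list, $J_v$ stands for the post of $J_v$ adjacent to the visitor. For an arc $e$ from $u$ to $v$, and for $i=1,2$, the lists are
\[
a_e: J_u,\ p_e\qquad\quad b_e: J_v,\ p_e\qquad\quad s_i: J_s,\ r_s\qquad\quad t_i: J_t,\ r_t .
\]
If $e$ leaves a switch $w$, then $k_e$ has the list $g_w,p_e$. The key of rivals $e,f$ lists $p_e$ and $p_f$ in either order. Every other key $k_e$ lists only $p_e$.

\medskip
Call a matching {\em standard} if all locals are matched, each $p_e$ holds $a_e$ and $b_e$, and the posts $r_s,r_t$ and $g_w$ are all occupied. By (J2), a standard matching admits no visitor to a junction. It defines a setting, in which an arc leaving $w$ is closed if its key occupies $g_w$. Every setting arises in this way.

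\begin{lemma}\label{lem:standard}
Every popular matching of $G_D$ is standard.
\end{lemma}
\begin{proof}
Suppose that a junction has an unmatched local. By (J2), it has more unmatched locals than admitted visitors. Unmatching these visitors and matching all its locals gives a more popular matching. So all locals are matched and no visitor is admitted.

Hence each of $a_e,b_e$ is at $p_e$ or is unmatched. If they are not both at $p_e$, put them there, unmatching $k_e$ if it occupies $p_e$. This gives two winners and one loser, or at least one winner and no loser. So both are at $p_e$.

Now no neighbor of $r_s$, $r_t$ or $g_w$ is matched elsewhere. None of these posts can therefore be empty. \qed
\end{proof}

\begin{lemma}\label{lem:valid}
A standard matching $M$ is popular if and only if its setting has no valid path.
\end{lemma}
\begin{proof}
Take a valid path with $\ell$ arcs. Their keys are distinct and are unmatched in $M$. For each arc $e$ on the path, match $k_e$ to $p_e$ and move $a_e,b_e$ to their junctions. Move the occupant of $r_s$ to $J_s$ and give $r_s$ to its other neighbor, and do the same at $t$. Each of the $\ell+1$ junctions on the path receives one visitor from each side. By (J2), we can rematch its locals so that only three are unmatched. There are $3\ell+4$ winners and $3\ell+3$ losers, so $M$ is unpopular.

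Conversely, let $M'$ be trimmed with $\Delta(M',M)>0$. Call a vertex $v$ {\em used} if $M'$ admits a visitor to $J_v$. We count winners as $+1$ and losers as $-1$. Every winner and every loser belongs to exactly one of the following groups.
\begin{itemize}
\item {\em The group of a vertex $v$} consists of the visitors admitted to $J_v$ and its unmatched locals. By (J2), it contributes at most $-1$ if $v$ is used, and at most $0$ otherwise.
\item {\em The group of an arc $e$} consists of $k_e$ if $M'(k_e)=p_e$, and those of $a_e,b_e$ that are unmatched in $M'$. It contributes at most $1$. Equality requires that $k_e$ is at $p_e$ and that both $a_e$ and $b_e$ are at their junctions. We then call $e$ {\em live}.
\item {\em The group of $g_w$} consists of its new occupant, if there is one, and its old occupant, if that applicant is unmatched in $M'$. It contributes at most $0$, because $g_w$ is the first choice of the old occupant.
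\item {\em The groups of $r_s$ and $r_t$} are defined in the same way. The group of $r_s$ contributes at most $1$, with equality only if the old occupant has moved to $J_s$, so that $s$ is used. The same holds for $r_t$ and $t$.
\end{itemize}
Let $U$ be the number of used vertices and $L$ the number of live arcs. Let $\varepsilon$ be the number of used vertices among $s,t$. We have shown that
\[
0<\Delta(M',M)\le\varepsilon-(U-L).
\]
Both ends of a live arc are used. By (J1), at most one live arc enters each vertex and at most one leaves it. Since $D$ is acyclic, the live arcs split the used vertices into exactly $U-L$ directed paths, some of which may be single vertices.

The inequality gives $\varepsilon\ge1$, so there is at least one path. It then forces $U-L=1$ and $\varepsilon=2$. Thus the live arcs form an $s$-$t$ path. This path has no two rivals, since their common key cannot occupy two posts. It has no closed arc, since $M'$ is trimmed and the key of a closed arc $e$ prefers its post in $M$ to $p_e$. So the path is valid. \qed
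\end{proof}

By Lemmas~\ref{lem:path}, \ref{lem:standard} and~\ref{lem:valid}, it is \Sig-hard to decide whether $G_D$ has a popular matching, whichever junction is used.

\begin{proof}[of Theorem~\ref{thm:kQ}]
If $k=1$ the classes are laminar, and if $Q=1$ they are redundant. In both cases the algorithm of~\cite{NNP} applies. If $\min(k,Q)=2$, every post is block-laminar with a single block. With strict preferences the problem is then in \NP\ by Theorem~\ref{thm:test}, and it is \NP-hard by Lemma~\ref{lem:np}.

With junction (b), the instance $G_D$ has strict preferences, at most three classes per post, and quotas at most three. With junction (c), it has ties, at most two classes per post, and quotas at most two. All lists have at most two posts. \qed
\end{proof}

\subsection{Two posts}

\begin{proof}[of Theorem~\ref{thm:two}]
Take $G_D$ with junction (a). Color the junction posts and the posts $g_w$ red, and all other posts blue. The only applicants with two posts of the same color are the keys shared by rivals.

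To repair this, choose one arc $e$ from each pair of rivals, say from $u$ to $v$. Add applicants $c_e,d_e,z_e,z'_e$, and replace $p_e$ by the three forks
\[
p_e=F(k_e;c_e,d_e),\qquad p'_e=F(c_e;a_e,z_e),\qquad p''_e=F(d_e;b_e,z'_e).
\]
Color $p_e$ red and the other two blue. The new lists are
\[
a_e: J_u,\ p'_e\qquad b_e: J_v,\ p''_e\qquad c_e: p'_e,\ p_e\qquad d_e: p''_e,\ p_e\qquad z_e: p'_e\qquad z'_e: p''_e .
\]
In a standard matching, each of these forks now holds the two applicants written after its semicolon. Lemma~\ref{lem:standard} still holds: apply its argument for forks first to $p'_e$ and $p''_e$, and then to $p_e$.

In the proof of Lemma~\ref{lem:valid}, a valid path through $e$ also moves $c_e$ and $d_e$ to their first choices and unmatches $z_e$ and $z'_e$. This does not change the margin. For the converse, add the four new applicants to the group of $e$. Within this group, $c_e,z_e,a_e$ together contribute at most $0$, because $c_e$ wins only if $z_e$ loses. If $k_e$ is at $p_e$, they contribute $0$ only if $c_e$ is at $p'_e$ and $a_e$ is at its junction. The same holds for $d_e,z'_e,b_e$. So the group still contributes at most $1$, with equality only if $e$ is live. The rest of the proof is unchanged.

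Posts of the same color now have disjoint neighborhoods. Give each of $r_s,r_t,g_w$ its whole neighborhood as a class of quota one. Then the quota of every post is implied by its classes. Merge all posts of each color into one post of quota $|A|$, keeping all their classes. This preserves the matchings and the votes.

The classes of each original post split into two partitions, so the same is true of the merged posts. Every class has at most four members, because $|I_v|,|O_v|\le3$. \qed
\end{proof}

\section{Classes of quota one}\label{sec:graphs}

The {\em claw} is the graph $K_{1,3}$. The {\em bull} is a triangle with a pendant edge at each of two of its vertices. We write $P_n$ for the path on $n$ vertices. A fork is a $P_3$-post, and junction (a) is a $P_5$-post. If $T'$ is an induced subgraph of $T$, then every $T'$-post is a $T$-post. The next fact is elementary and we do not claim it as new.

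\begin{lemma}\label{lem:three}
A connected graph with an independent set of size three contains an induced claw, bull or $P_5$.
\end{lemma}
\begin{proof}
Choose an ordered independent triple $(a,b,c)$ that minimizes the sum of distances $d(a,b)+d(b,c)$. Suppose that $d(a,b)\ge3$, and let $a'$ follow $a$ on a shortest path to $b$. If $a'$ is not adjacent to $c$, then $(a',b,c)$ is a better triple. Otherwise $d(a,c)=2$ and $(a,c,b)$ is better. So $d(a,b)=2$, and likewise $d(b,c)=2$.

Let $x$ be a common neighbor of $a,b$, and let $x'$ be a common neighbor of $b,c$. If one of them is adjacent to all of $a,b,c$, we have a claw. Otherwise $\{a,x,b,x',c\}$ induces a bull or $P_5$. \qed
\end{proof}

Section~\ref{sec:red} covers $P_5$. For the claw and the bull we build a second instance $G'_D$, with strict preferences, from the same digraph $D$.

\medskip\noindent{\bf Applicants: }
There are applicants $a_0$ and $b_0$, an applicant $y_v$ for each vertex $v\ne t$, and an applicant $b_e$ for each arc $e$. If $e$ leaves a switch, it has a further applicant $x_e$. If $e$ leaves any other vertex $v$, then $x_e$ is another name for $y_v$. Put $I_s=\{b_0\}$, and $I_v=\{b_e\mid e\text{ enters }v\}$ for $v\ne s$. Applicants named $z$ or $c$ are introduced with their posts.

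\medskip\noindent{\bf Posts, quotas and classifications: }
A {\em unit post} has quota one and no classes.
\begin{enumerate}
\item There is a unit post $r$ for $a_0,b_0$, and a unit post $p_t$ for $I_t\cup\{z_t\}$.
\item A vertex $v\ne t$ that is not a switch has the post $p_v=F(I_v;y_v,z_v)$.
\item A switch $w$ with outgoing arcs $e,f$ has the posts $p_w=F(I_w;y_w,\{x_e,x_f\})$ and $p'_w=F(y_w;z_w,\{x_e,x_f\})$.
\item An arc $e$ without a rival has the post $p_e=F(x_e;b_e,z_e)$.
\item Rivals $e,f$ are treated in one of two ways.
\begin{itemize}
\item {\em Bull version.} They share one post $p_e=p_f$ of quota three. Its classes are $\{x_e,b_e\}$, $\{x_f,b_f\}$ and $\{x_e,x_f,z_{ef}\}$, all of quota one.
\item {\em Claw version.} The post $p_e$ has quota three and the classes $\{x_e,b_e\}$, $\{x_e,c_e\}$ and $\{x_e,z_e\}$, all of quota one. The post $p_f$ is defined likewise. There is also a unit post $g_{ef}$ for $c_e,c_f,z_{ef}$.
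\end{itemize}
\end{enumerate}

\noindent{\bf Preferences of applicants: }
The applicant $a_0$ and every $z$-applicant have only one post. If $v$ is not a switch, then $y_v$ lists the posts $p_e$ of the arcs leaving $v$ in any order, followed by $p_v$. The other lists are
\begin{align*}
b_0&: p_s,\ r & b_e&: p_v,\ p_e\quad(e\text{ enters }v) & c_e&: g_{ef},\ p_e\\
y_w&: p'_w,\ p_w\quad(w\text{ a switch}) & x_e&: p_w,\ p_e,\ p'_w\quad(e\text{ leaves the switch }w).
\end{align*}

Call a matching of $G'_D$ {\em standard} if it matches every applicant other than $a_0$. In such a matching every $z$-applicant is at its only post. This keeps $x_e$ out of $p_e$, $c_e$ out of $g_{ef}$, and $y_w$ out of $p'_w$. It also keeps $I_v$ out of $p_v$ when $v$ is not a switch. For a switch $w$, the applicant $y_w$ must then be at $p_w$, which keeps $I_w$ out of $p_w$.

Standard matchings therefore have the following form. At each switch $w$, one of $x_e,x_f$ is at $p_w$ and the other is at $p'_w$. The applicant $a_0$ is unmatched, and everyone else has the last post on its list. We close the arc whose $x$-applicant is at $p_w$. This gives a bijection between standard matchings and settings.

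\begin{lemma}\label{lem:second}
In both versions of $G'_D$, a standard matching $M$ is popular if and only if its setting has no valid path.
\end{lemma}
\begin{proof}
Call an applicant a {\em candidate} for a post if it prefers that post to what it has in $M$. The candidates for a post either share a class or compete for a unit post, so at most one of them can be admitted.

Every post other than $r$ has a {\em guard}. For the post $p_w$ of a switch, this is the $x$-applicant that occupies it in $M$. For every other post, it is the $z$-applicant of that post. A guard has its first choice in $M$, and it cannot share that post with any candidate.

Let $M'$ be trimmed with $\Delta(M',M)>0$. Each winner at a post other than $r$ is cancelled by the loss of the guard of that post. So $a_0$ occupies $r$, and every loser is a guard. Consequently, every non-guard that is forced out of its post moves to a better one. In particular $b_0$ moves to $p_s$.

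Suppose that a member of $I_v$ has moved to $p_v$, where $v\ne t$. Then $y_v$ is forced out. If $v$ is not a switch, $y_v=x_e$ moves to $p_e$ for some arc $e$ leaving $v$. If $v$ is a switch, $y_v$ moves to $p'_v$ and forces out $x_e$, where $e$ is the arc leaving $v$ that is not closed. The post $p_v$ has already admitted a candidate, so $x_e$ moves to $p_e$. In both cases $b_e$ is forced out and moves to $p_{v'}$, where $v'$ is the head of $e$.

Since $D$ is acyclic, this traces an $s$-$t$ path without closed arcs. Suppose that it contains rivals $e,f$. In the bull version, their common post would admit both $x_e$ and $x_f$, which are distinct because rivals have different tails. In the claw version, both $c_e$ and $c_f$ would be forced to move to $g_{ef}$. Neither is possible, so the path is valid.

Conversely, given a valid path, make the moves just described along it, starting with $a_0$. In the claw version this includes moving $c_e$ to $g_{ef}$ for every arc $e$ on the path that has a rival $f$. Unmatch the guard of every post that receives a candidate. No post receives two candidates, and every other occupant in conflict with a candidate has moved up, so we obtain a matching. Each winner except $a_0$ accounts for exactly one loser, and there are no other losers. Hence $M$ loses by one vote. \qed
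\end{proof}

To force a popular matching to be standard, we use the well-known obstruction of three applicants with identical lists~\cite{AIKM}. For each applicant $a\ne a_0$, append two new unit posts $h_a,h'_a$, in this order, to the list of $a$. Add two new applicants with the list $h_a,h'_a$. Call the resulting instance $G''_D$.

\begin{lemma}\label{lem:pin}
$G''_D$ has a popular matching if and only if $G'_D$ has a popular standard matching.
\end{lemma}
\begin{proof}
Let $M$ be popular in $G''_D$, and suppose that an applicant $a\ne a_0$ of $G'_D$ has no post of $G'_D$. Then one of the three neighbors of $h_a,h'_a$ is unmatched, so both posts are occupied. Move the occupant of $h'_a$ to $h_a$, and give $h'_a$ to the unmatched neighbor. This gives two winners and one loser, a contradiction. So the restriction of $M$ to $G'_D$ is standard. It is also popular, since a matching that defeats it could be extended by leaving the new applicants in place.

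Conversely, extend a popular standard matching of $G'_D$ by giving each pair $h_a,h'_a$ to its two new applicants. In a trimmed competitor, the original applicants use only posts of $G'_D$, so their votes sum to at most $0$. In each new pair, one applicant can win only if the other loses. So the extension is popular. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:graphs}]
For each post, form the graph on its neighbors in which two applicants are adjacent if they share a class. For a $T$-post, each component of this graph maps into a component of $T$, and an independent set maps injectively to an independent set.

If $\alpha\le1$, the components are cliques. We can replace the classes by the components, each with quota one, and apply the laminar algorithm of~\cite{NNP}. If $\alpha=2$, the components are small blocks in the sense of Definition~\ref{def:block}. With strict preferences the problem is then in \NP\ by Theorem~\ref{thm:test}.

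If $\alpha\ge2$, some graph in $\Gamma$ contains an induced $P_3$, so all forks are allowed. Lemma~\ref{lem:np} gives \NP-hardness for strict preferences. The instance $G_D$ with junction (c) gives \Sig-hardness with ties.

If $\alpha\ge3$, then by Lemma~\ref{lem:three} some graph in $\Gamma$ contains an induced $P_5$, bull or claw. In the first case we use $G_D$ with junction (a). In the other two cases we use the corresponding version of $G''_D$, together with Lemmas~\ref{lem:path}, \ref{lem:second} and~\ref{lem:pin}. All three instances have strict preferences. \qed
\end{proof}

\noindent{\bf Remark: }
Theorem~\ref{thm:graphs} covers every pattern of overlaps between types when class quotas are one. Theorem~\ref{thm:kQ} allows arbitrary class quotas, but distinguishes instances only by $k$ and $Q$. We leave open a classification of all patterns of overlaps under strict preferences and arbitrary class quotas.

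\end{document}
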